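\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[title]{appendix}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks
\DeclareMathOperator{\relint}{relint}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\pairs}{pairs}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\step}[2]{\par\smallskip\textit{Step #1: #2}}

\title{The Number of Stationary Expected Payoffs\\ in Coalitional Bargaining}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In random-proposer coalitional bargaining, stationary expected payoffs are known to be unique if the characteristic function is $M^\natural$-concave and every equilibrium is no-delay. We determine how much multiplicity appears when either hypothesis is dropped, counting connected components of the equilibrium payoff set and letting recognition probabilities and discount factors differ across players. Over all $n$-player games, the maximum is $n^{(1+o(1))n}$. This rate is reached on an open set of games with increasing submodular surplus and no delay. Over $M^\natural$-concave games in which delay is possible, the maximum is $2^{\Theta(n)}$. This rate is reached in government formation with participation costs. In that application, with parameters encoded in binary, it is coNP-hard to decide whether every equilibrium is no-delay, and coNP-hard to decide whether payoffs are unique.
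\end{abstract}

\section{Introduction}

The bargaining model of \citet{bf} is useful in applications largely because its stationary equilibria agree on expected payoffs. For a fixed surplus, this was proved by \citet{eraslan} under quota rules and by \citet{em} for arbitrary winning coalitions. When surplus depends on the coalition that forms, stationary payoffs can be multiple. \citet{evd} restores uniqueness under two hypotheses. The characteristic function must be $M^\natural$-concave, which is the gross substitutes condition \citep{kc,fy}. In addition, every equilibrium must be no-delay, so that no proposer is willing to pass. For each hypothesis, he gives a three-player game that violates it and has three equilibrium payoff vectors.

These examples leave room for weaker positive results. Submodular surplus might permit only a few equilibrium payoffs. So might $M^\natural$-concave surplus when delay is allowed. The no-delay hypothesis, which refers to all equilibria, might have a simple equivalent in terms of primitives. This paper shows that the first two possibilities fail, and that the third fails unless $\mathrm P=\mathrm{NP}$. We measure multiplicity by the number of connected components of the set of equilibrium payoff vectors. Its maximum over $n$-player games is as follows, where the upper left entry is Evdokimov's theorem.
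\begin{center}
\begin{tabular}{lcc}
\hline
Characteristic function & Every equilibrium no-delay & Delay allowed\\
\hline
$M^\natural$-concave & $1$ & $2^{\Theta(n)}$\\
Submodular & $n^{(1+o(1))n}$ & $n^{(1+o(1))n}$\\
Arbitrary & $n^{(1+o(1))n}$ & $n^{(1+o(1))n}$\\
\hline
\end{tabular}
\end{center}

Our first contribution is a pair of upper bounds. Theorem~\ref{upper} shows that there are at most $2^{O(n)}n!$ components in any game, although a proposer may have $2^{n-1}$ coalitions to choose from. Under $M^\natural$-concavity the bound falls to $2^{O(n)}$.

Second, Theorem~\ref{submodular} constructs an open set of games with strictly increasing, strictly submodular surplus and $n^{(1-o(1))n}$ isolated equilibrium payoff vectors. All equilibria of these games are no-delay. To first order in the exponent, weakening gross substitutes to submodularity therefore permits as much multiplicity as making no assumption at all.

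Third, we add participation costs to the government formation model of \citet[Section~6.2]{evd}, which preserves $M^\natural$-concavity. Theorem~\ref{exponential} shows that delay then supports exponentially many isolated payoff vectors. Theorem~\ref{hardness} shows that the no-delay hypothesis and uniqueness are both coNP-hard to decide. Evdokimov characterizes the no-delay hypothesis by a limited harm condition that involves a reduced game for every proper non-empty set of players. By Theorem~\ref{hardness}, no exact characterization can be checked in polynomial time unless $\mathrm P=\mathrm{NP}$.

These are worst-case results. Both constructions use recognition probabilities and interest rates that differ across players by large factors, and most of the payoff vectors they produce lie close together. The distinction in Theorem~\ref{hardness}, however, is a large one. Either agreement is immediate in all equilibria, or there is also an equilibrium in which each period ends without agreement with probability close to one.

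Earlier work on multiplicity in this model and its variants gives individual examples. Besides those of \citet{evd}, there is the example of \citet{emerlo} with proposer-dependent surplus, and a 150-player example of Yan that is described in \citet[Section~3]{evd}. \citet{kal} and \citet{gomes} obtain generic finiteness results in related bargaining models. We know of no earlier estimate of how the number of stationary payoffs grows with $n$. For totally mixed equilibria of strategic-form games, the analogous question is answered by \citet{mm}.

The proofs borrow several ideas. The upper bounds combine the theorem of \citet{milnor} with a volume count in the spirit of the Cayley trick \citep{hrs}. The submodular construction uses the ordering of proposers in \citet[Lemma~3]{evd} and a feedback like the one in his Example~2. It multiplies equilibria by a folding device in the tradition of \citet{zadeh}. The construction with delay uses the counting network of \citet{ds}, together with their idea of encoding \textsc{Partition} in two oppositely perturbed copies of it. What we add is a bargaining game whose payoffs are the node potentials of this network and whose delay equilibria detect the solutions.

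Section~\ref{sec-model} describes the game and recalls the results we use. Section~\ref{sec-upper} proves the upper bounds. Section~\ref{sec-sub} treats submodular surplus, and Section~\ref{sec-delay} treats delay under $M^\natural$-concavity. Section~\ref{sec-conc} lists open questions. The longer proofs are in Appendix~\ref{app}.

\section{The model}\label{sec-model}

We use the model of \citet{evd}. There is a set $N$ of $n\geq2$ players and a family $\mathcal W$ of non-empty \textit{feasible} coalitions. The family $\mathcal W^i$ of feasible coalitions containing $i$ is non-empty for every $i$. A \textit{primitive} $\theta=(\chi,p,\delta)$ consists of a characteristic function $\chi:\mathcal W\to\mathbb R_{++}$, positive recognition probabilities $p_i$, and discount factors $\delta_i\in(0,1)$. We put $\chi(\varnothing)=0$. For a vector $z$ and a set $C$, we write $z_C=\sum_{i\in C}z_i$, and $\mathbf1_C$ is the indicator vector of $C$. We abbreviate $C\cup\{i\}$ and $C\setminus\{i\}$ to $C+i$ and $C-i$.

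In each period, player $i$ is recognized with probability $p_i$. She may pass, which we identify with choosing $\varnothing$, or offer a nonnegative division of $\chi(C)$ to a coalition $C\in\mathcal W^i$. If all members of $C$ accept, the game ends and nonmembers get zero. Otherwise a new period begins. An \textit{equilibrium} is a stationary subgame perfect equilibrium in which voting is weakly undominated.

\subsection{Expected payoffs}

A player's \textit{expected payoff} $y_i$ is her discounted value of moving to the next period. For $y\in\mathbb R^n_+$, her \textit{proposer surplus} is
\[
S_i(y)=\max_{C\in\mathcal W^i\cup\{\varnothing\}}\bigl(\chi(C)-y_C\bigr),
\]
and her \textit{menu} $\mathcal C_i(y)$ is the set of maximizers. Let $\iota_i=1/\delta_i-1$ be her \textit{interest rate}, which can be any positive number. Given proposal distributions $\rho_j\in\Delta(\mathcal C_j(y))$, her \textit{exclusion probability} is
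\[
e_i=\sum_{j\in N}p_j\sum_{C\neq\varnothing:\ i\notin C}\rho_j(C).
\]
By \citet[Proposition~1]{evd}, equilibria exist, and $y$ is an equilibrium payoff vector if and only if some such distributions satisfy
\begin{equation}\label{payoff}
(\iota_i+e_i)\,y_i=p_iS_i(y),\qquad i\in N.
\end{equation}
Let $\mathcal E(\theta)$ be the set of these vectors and $\#\mathcal E(\theta)$ the number of its connected components. The \textit{delay probability} of an equilibrium is $\sum_jp_j\rho_j(\varnothing)$.

Three consequences will be used repeatedly. In equilibrium, $S_i(y)=0$ if and only if $y_i=0$. Where $y_i>0$, equation \eqref{payoff} makes $e_i$ a continuous function of $y\in\mathcal E(\theta)$. Finally, $\mathcal C_i(y')\subseteq\mathcal C_i(y)$ whenever $y'$ is close enough to $y$.

\subsection{No delay and \texorpdfstring{$M^\natural$}{M-natural}-concavity}

An equilibrium is \textit{no-delay} if $S_i(y)>0$ for all $i$. \textit{Assumption ND} says that all equilibria are no-delay. It holds if all singletons are feasible, because $y_i=0$ then implies $S_i(y)\geq\chi(\{i\})>0$.

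\begin{definition}\label{def-mnat}
The function $\chi$ is \textit{$M^\natural$-concave} if, whenever $C,D\in\mathcal W$ and $i\in C\setminus D$, there is $H\subseteq D\setminus C$ with $|H|\leq1$ such that $C'=(C-i)\cup H$ and $D'=(D+i)\setminus H$ are feasible and $\chi(C')+\chi(D')\geq\chi(C)+\chi(D)$.
\end{definition}

For $M^\natural$-concave $\chi$, \citet[Lemma~6 and Theorem~1]{evd} proves that every no-delay equilibrium payoff vector is isolated, and that $\mathcal E(\theta)$ is a singleton under Assumption ND.

When all non-empty coalitions are feasible, $\chi$ is \textit{submodular} if $\chi(C+i+j)+\chi(C)\leq\chi(C+i)+\chi(C+j)$ for all $C\subseteq N$ and distinct $i,j\notin C$. It is \textit{strictly submodular} if these inequalities are strict.

\section{Upper bounds}\label{sec-upper}

Optimal proposals are described by complementary slackness for a polyhedron, and the payoff equations are quadratic. The following lemma counts the solutions of such systems. For a polyhedron $P$, let $\pairs(P)$ be the number of pairs $F\subseteq F'$ of non-empty faces, where $P$ counts as a face.

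\begin{lem}\label{faces}
Let $P=\{x\in\mathbb R^D:a^\top x\geq\beta_a\text{ for all }a\in\mathcal A\}$ have non-empty interior, where the finite set $\mathcal A\subset\mathbb Z^D\setminus\{0\}$ spans $\mathbb R^D$.
\begin{enumerate}[(i)]
\item If a convex body $\Omega$ contains $\mathcal A\cup\{0\}$, then $\pairs(P)\leq3^DD!\vol(\Omega)$.
\item Fix finitely many polynomial equations of degree at most two in $(x,\nu)\in\mathbb R^{2D}$. Let $\mathcal Z$ be the set of solutions for which $x\in P$ and $\nu$ is a nonnegative combination of the vectors $a$ whose constraints are tight at $x$. Then $\mathcal Z$ has at most $9^D\pairs(P)$ connected components.
\end{enumerate}
\end{lem}

The proof is in Appendix~\ref{app-faces}.

\begin{thm}\label{upper}
There is an absolute constant $K$ such that every $n$-player game satisfies $\#\mathcal E(\theta)\leq K^nn!$. If $\chi$ is $M^\natural$-concave, then $\#\mathcal E(\theta)\leq K^n$.
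\end{thm}

\begin{proof}
\step{1}{Arbitrary surplus.} Let $P$ be the set of $(y,s,z)\in\mathbb R^n\times\mathbb R^n\times\mathbb R$ satisfying
\[
y_i\geq0,\qquad s_i+z\geq0,\qquad s_i+y_C\geq\chi(C),\qquad i\in N,\ C\in\mathcal W^i.
\]
It meets the hypotheses of Lemma~\ref{faces} with $D=2n+1$. Write $\nu=(\nu^y,\nu^s,\nu^z)$, and define $\mathcal Z$ by the equations
\[
z=0,\qquad\nu^s=p,\qquad y_i=\delta_ip_is_i+\delta_i(\nu^y_i+\nu^z)y_i,\quad i\in N.
\]
At a point of $\mathcal Z$, the multipliers of the constraints involving $s_i$ add up to $p_i>0$. Hence $s_i=S_i(y)$, and these multipliers, divided by $p_i$, form a distribution $\rho_i\in\Delta(\mathcal C_i(y))$. The multiplier of $y_i\geq0$ vanishes unless $y_i=0$, so $(\nu_i^y+\nu^z)y_i=(1-e_i)y_i$ and the last equation is \eqref{payoff}. Conversely, every equilibrium gives a point of $\mathcal Z$. Thus $\mathcal E(\theta)$ is a projection of $\mathcal Z$, and
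\begin{equation}\label{comp}
\#\mathcal E(\theta)\leq9^{2n+1}\pairs(P).
\end{equation}
The normals lie in $[0,1]^n\times\{s\geq0:s_N\leq1\}\times[0,1]$, which has volume $1/n!$. Therefore $\pairs(P)\leq3^{2n+1}(2n+1)!/n!\leq3^{2n+1}(2n+1)4^nn!$.

\step{2}{$M^\natural$-concave surplus.} Write $f_y(C)=\chi(C)-y_C$. The \textit{profile} of $y$ lists, for each $i$, the maximizers of $f_y$ on $\mathcal W^i$. The tight constraints at a point of $P$ are determined by the profile of $y$ and by three binary choices for each $i$: whether $y_i=0$, whether $s_i+z=0$, and whether $s_i=\max_{\mathcal W^i}f_y$. Since $\pairs(P)$ is at most the square of the number of faces, it suffices by \eqref{comp} to show that $\mathbb R^n_+$ carries $2^{O(n)}$ profiles.

Fix $B\in\mathcal W$. Let $\mathcal V^0$ consist of the feasible $C$ with $|C\setminus B|\leq1$ and $|B\setminus C|\leq1$, and let $\mathcal V^i=\mathcal V^0\cap\mathcal W^i$. These families are non-empty by Definition~\ref{def-mnat}. The \textit{local profile} of $y$ lists the maximizers of $f_y$ on $\mathcal V^i$ for $i\in N\cup\{0\}$.

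Suppose that $B$ maximizes $f_y$ on $\mathcal V^0$. For $M^\natural$-concave functions this implies that $B$ maximizes $f_y$ on $\mathcal W$ \citep[Theorem~6.26]{murota}. If $i\notin B$ and $C\in\mathcal W^i$, then Definition~\ref{def-mnat} with $D=B$ gives $D'\in\mathcal V^i$ with $f_y(D')\geq f_y(C)+f_y(B)-f_y(C')\geq f_y(C)$. So $\max_{\mathcal W^i}f_y=\max_{\mathcal V^i}f_y$ for every $i$. The vectors in $\mathbb R^n$ with the same local profile as $y$ form a relatively open convex set. On this set, for each $C\in\mathcal W^i$, the gap $\max_{\mathcal W^i}f_y-f_y(C)$ is affine and nonnegative, so it vanishes everywhere or nowhere. The local profile therefore determines the profile.

Distinct local profiles of vectors $y\geq0$ give distinct faces of the polyhedron in $\mathbb R^{2n+1}$ defined by $y\geq0$ and
\[
s_i+y_C-y_B\geq\chi(C),\qquad i\in N\cup\{0\},\ C\in\mathcal V^i.
\]
Its normals lie in the $\ell_1$-ball of radius three, whose volume is $6^{2n+1}/(2n+1)!$. By Lemma~\ref{faces}(i), it has at most $18^{2n+1}$ faces. Every $y$ has some maximizer $B$, so there are at most $2^n18^{2n+1}$ profiles.
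\end{proof}

\section{Multiplicity without delay}\label{sec-sub}

We now show that the first bound in Theorem~\ref{upper} has the right exponent, even for increasing submodular surplus. We first build a linear complementarity system with many solutions. We then realize it as the first-order approximation of a bargaining game.

\subsection{Price systems}

Fix $r\geq1$, and call $1,\dots,3r$ the \textit{core} players. For $g=1,\dots,r$, let $\sigma_g=2000^g$ and
\[
(b_{3g-2},b_{3g-1},b_{3g})=\sigma_g(1,20,42),\qquad(\bar y_{3g-2},\bar y_{3g-1},\bar y_{3g})=(1,2,42).
\]
The products $b_i\bar y_i$ in triple $g$ add up to $1805\sigma_g$, so those in all earlier triples add up to less than $\sigma_g$. It follows that
\begin{equation}\label{growth}
b_i>\sum_{j<i}b_j\bar y_j,\qquad i=1,\dots,3r.
\end{equation}
For a finite set $M$ containing the core and $h\in\mathbb R^M$, let
\[
(\Gamma h)_i=b_i\Bigl(\frac{h_i}{\bar y_i}+h_1+\dots+h_i\Bigr)\quad\text{for core }i,\qquad(\Gamma h)_i=0\quad\text{otherwise}.
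\]

\begin{definition}
A \textit{price system} consists of such a set $M$, a family $\mathcal X$ of non-empty subsets of $M$, a function $\gamma:\mathcal X\to\mathbb R$, and a vector $\nu\in\mathbb R^M$. A vector $h\in\mathbb R^M$ is a \textit{regular solution} if $h_E\leq\gamma(E)$ for all $E\in\mathcal X$, the indicators of the sets with $h_E=\gamma(E)$ form a basis of $\mathbb R^M$, and $\nu-\Gamma h$ has strictly positive coordinates in this basis.
\end{definition}

In the game, $h$ is a rescaled deviation of payoffs from a reference vector. A proposer who leaves out the set $E$ saves $h_E$ and loses $\gamma(E)$. Core player $i$ recruits the core players before her, and $\nu-\Gamma h$ is the vector of exclusions that the linearized payoff equations require.

\begin{lem}\label{prices}
For all $r,c\geq1$ and odd $k\geq3$, there is a price system with $|M|=(c+2)r+ck+2$ and at least $k^{cr}$ regular solutions.
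\end{lem}

Appendix~\ref{app-prices} has the proof. Each core triple has one direction of self-reinforcing payoff changes. Along this direction we place $k^c$ solutions, indexed by $c$ digits in base $k$, at the cost of $c-1$ further players per triple. The thresholds between digit values require another $ck$ players, but all triples can share them. When $c$ is large and $ck$ is small relative to $n$, almost every player thus contributes a factor of $k$.

\subsection{Submodular characteristic functions}

\begin{lem}\label{realize}
Take a price system with $J$ regular solutions and an integer $d$ with $2^d>|M|+1$. Let $n=|M|+1+d$ and $\mathcal W=2^N\setminus\{\varnothing\}$. On a non-empty open set of primitives, $\chi$ is strictly increasing and strictly submodular, and $\mathcal E(\theta)$ has at least $J$ isolated points.
\end{lem}

The proof, in Appendix~\ref{app-realize}, uses the $d$ extra players to give all proposed coalitions the same weighted size. A concave function of this size then makes surplus submodular without affecting the choice among them.

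\begin{thm}\label{submodular}
Let $n$ be sufficiently large and $\mathcal W=2^N\setminus\{\varnothing\}$. On a non-empty open set of primitives, $\chi$ is strictly increasing and strictly submodular, Assumption ND holds, and $\mathcal E(\theta)$ has at least $n^n/(\log n)^{O(n)}$ isolated points.
\end{thm}

\begin{proof}
Let $c=\lceil\log_2n\rceil$, let $k$ be the largest odd integer not above $n/c^2$, and let $r=\lfloor(n-ck-c-3)/(c+2)\rfloor$. For the system in Lemma~\ref{prices}, $d=n-|M|-1$ is at least $c$, so Lemma~\ref{realize} applies. Assumption ND holds because singletons are feasible. Finally, $cr=n-O(n/\log n)$ and $\log k=\log n-O(\log\log n)$, so $\log k^{cr}=n\log n-O(n\log\log n)$.
\end{proof}

Together with Theorem~\ref{upper}, this determines the exponent.

\begin{cor}
The maximum of $\#\mathcal E(\theta)$ over all $n$-player games is $n^{(1+o(1))n}$. So is its maximum over games with increasing submodular surplus that satisfy Assumption ND.
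\end{cor}

\section{Delay under \texorpdfstring{$M^\natural$}{M-natural}-concavity}\label{sec-delay}

\subsection{Government formation with participation costs}

A \textit{cabinet game} has a quota $q$, with $\mathcal W=\{C:|C|\geq q\}$, and a finite set of positions. Party $i$ contributes $a_{it}\geq0$ in position $t$, and including it in the government costs $\kappa_i\geq0$. The surplus $\chi(C)$ is the largest total contribution of a matching between members of $C$ and positions, minus $\kappa_C$. We require $\chi>0$ on $\mathcal W$.

With $\kappa=0$, this is the model of \citet[Section~6.2]{evd}, where $\chi$ is $M^\natural$-concave and payoffs are unique. Subtracting $\kappa_C$ changes both sides of the inequality in Definition~\ref{def-mnat} equally, so every cabinet game is $M^\natural$-concave.

For numbers $w_1,\dots,w_r$ and an integer $h=\sum_{l=1}^rh_l2^{l-1}$ with digits $h_l\in\{0,1\}$, let $\alpha_h=\sum_l(2h_l-1)w_l$. As $h$ varies, $\alpha_h$ runs through all signed sums of the $w_l$.

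\begin{prop}\label{cabinet}
Let $r\geq1$ and $n\geq20r+8$. Take rational numbers $w_1,\dots,w_r\geq0$ with sum at most $\frac1{12}$, and rational $\tau\in(0,\frac18)$ and $\varepsilon\in(0,1)$. In time polynomial in $n$ and the encoding length of these numbers, one can construct an $n$-player cabinet game with rational parameters such that:
\begin{enumerate}[(i)]
\item some equilibrium is no-delay;
\item each $h\leq2^r-2$ with $\alpha_h=0$ gives a different isolated equilibrium payoff vector, with delay probability at least $1-\varepsilon$;
\item if $|\alpha_h|>2\tau$ for all $h$, then Assumption ND holds.
\end{enumerate}
\end{prop}

The proof is in Appendix~\ref{app-cabinet}. The game has $q$ incumbents, who always propose to govern together, and some costly challengers, who propose to replace one incumbent. Only the costliest challenger ever passes. When she proposes more often, incumbents' payoffs fall, which makes proposing more attractive. This is the feedback in \citet[Example~1]{evd}. Her proposals also push the other challengers toward new targets. Each time one pattern of retargeting is exhausted, her own target becomes cheap relative to the other incumbents, and her gain from replacing that party drops. These two effects alternate exponentially many times. Her gain reaches zero only near the patterns that correspond to small signed sums.

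\subsection{Exponentially many payoff vectors}

\begin{thm}\label{exponential}
For every $n\geq28$, some $n$-player cabinet game has at least $2^{\lfloor(n-8)/20\rfloor}$ isolated equilibrium payoff vectors. Consequently, the maximum of $\#\mathcal E(\theta)$ over $n$-player games with $M^\natural$-concave surplus is $2^{\Theta(n)}$.
\end{thm}

\begin{proof}
Apply Proposition~\ref{cabinet} with $r=\lfloor(n-8)/20\rfloor$ and $w=0$. Part (ii) gives $2^r-1$ isolated vectors at which some proposer surplus is zero. Part (i) gives one more, which is isolated by \citet[Lemma~6]{evd}. The upper bound is Theorem~\ref{upper}.
\end{proof}

\subsection{Deciding no delay and uniqueness}

\begin{thm}\label{hardness}
Fix a rational $\varepsilon\in(0,1)$. For cabinet games with rational parameters encoded in binary, it is NP-hard to distinguish between the following cases:
\begin{enumerate}[(a)]
\item there is a no-delay equilibrium, and there is an equilibrium with different payoffs and delay probability at least $1-\varepsilon$;
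\item Assumption ND holds and the equilibrium payoff vector is unique.
\end{enumerate}
In particular, deciding Assumption ND and deciding uniqueness are both coNP-hard.
\end{thm}

\begin{proof}
\textsc{Partition} asks whether positive integers $v_1,\dots,v_r$ have a signed sum equal to zero, and is NP-complete \citep{gj}. Let $V=\sum_lv_l$, and apply Proposition~\ref{cabinet} with $n=20r+8$, $w_l=v_l/(12V)$, and $\tau=1/(25V)$. If $\alpha_h=0$ for some $h$, then $h\neq2^r-1$, and parts (i) and (ii) give case (a). Otherwise $|\alpha_h|\geq1/(12V)>2\tau$ for all $h$. Part (iii) and \citet[Theorem~1]{evd} then give case (b).
\end{proof}

\section{Conclusion}\label{sec-conc}

The two hypotheses of the uniqueness theorem play different roles. $M^\natural$-concavity alone reduces the worst-case number of stationary payoff components from factorial to exponential. No delay alone leaves the exponent unchanged to first order, even when surplus is also increasing and submodular. An extension of the uniqueness theorem must therefore use more than diminishing returns, and a polynomial-time sufficient condition for no delay must miss some cabinet games unless $\mathrm P=\mathrm{NP}$.

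Several questions remain. We have not determined the base of the exponential in Theorem~\ref{exponential}. Our lower bounds do not cover uniform recognition with a common discount factor. The reduction in Theorem~\ref{hardness} uses numbers of exponential precision, so it does not establish strong NP-hardness. It also leaves open whether Assumption ND can be decided efficiently in the joint venture model of \citet[Section~6.1]{evd}.

\begin{appendices}
\numberwithin{equation}{section}
\section{Proofs}\label{app}

Notation introduced in a subsection is local to it.

\subsection{Proof of Lemma \ref{faces}}\label{app-faces}

\begin{proof}
For a non-empty face $F$, let $\mathcal N(F)$ be the cone generated by the vectors $a$ whose constraints are tight on $F$. The hypotheses imply that every such face contains a vertex and that these cones are pointed. The faces of $\mathcal N(F)$ are the cones $\mathcal N(F')$ with $F'\supseteq F$.

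\step{1}{Counting pairs.} For each vertex $v$, triangulate $\mathcal N(v)$ into simplicial cones generated by members of $\mathcal A$. The resulting $D$-dimensional cones have disjoint interiors. The generators of each, together with $0$, span a lattice simplex in $\Omega$ of volume at least $1/D!$. So there are at most $D!\vol(\Omega)$ such cones.

Given $F\subseteq F'$, choose a vertex $v$ of $F$. In the triangulation of $\mathcal N(v)$, choose a cone of full dimension in $\mathcal N(F')$. Extend it to a cone of full dimension in $\mathcal N(F)$, and then to a $D$-dimensional cone. The generators of the first two cones determine $F'$ and $F$, and they form nested subsets of the $D$ generators of the third. There are $3^D$ such nested pairs of subsets, which proves (i).

\step{2}{Counting components.} Call $\relint F\times\relint\mathcal N(F')$, for $F\subseteq F'$, a \textit{cell}. The cells partition the pairs $(x,\nu)$ that satisfy the conditions in (ii) other than the equations. The relative boundary of a cell is a union of cells of lower dimension. The set $\mathcal Z$ is closed and semialgebraic, so each of its components $\mathcal K$ is closed and is open in $\mathcal Z$.

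Choose a cell $G$ of least dimension that meets $\mathcal K$, and let $V_G$ be the solution set of the equations in the affine hull of $G$. By minimality, $\mathcal K\cap G=\mathcal K\cap\overline G$. This set is thus both open and closed in $V_G$, so $\mathcal K$ contains a component of $V_G$. By \citet[Theorem~2]{milnor}, a subset of $\mathbb R^m$ defined by polynomial equations of degree at most two has at most $2\cdot3^{m-1}$ components. Taking $m=2D$ and summing over cells proves (ii).
\end{proof}

\subsection{Proof of Lemma \ref{prices}}\label{app-prices}

\begin{proof}
\step{1}{The system.} The set $M$ consists of $r$ disjoint \textit{blocks} and $ck+2$ \textit{tags}. Block $g$ contains the $g$th core triple and $c-1$ further indices. Let $u_{g,1},\dots,u_{g,c-1}$ be the unit vectors of the further indices, and let $u_{g,0}=0$ and $u_{g,c}=\mathbf1_{\{3g\}}$. Each tag $t$ has a mass $m_t$. For each block $g$, it also has a nonzero vector $a_{tg}$ with entries in $\{0,\pm1\}$, supported on that block, and a threshold $\zeta_{tg}$:
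\[
\begin{array}{llll}
\text{tag }t & m_t & a_{tg} & \zeta_{tg}\\ \hline
(l,j),\ 1\leq l\leq c,\ |j|\leq\frac{k-1}2\quad & k^{l-1}\quad & u_{g,l}-(-1)^ju_{g,l-1}\quad & jk^{l-1}/\sigma_g\\
\ast & 6k^c & \mathbf1_{\{3g-2,3g-1,3g\}} & 0\\
\ast\ast & 6k^c & \mathbf1_{\{3g-1\}}-\mathbf1_{\{3g\}} & 0
\end{array}
\]
For $G\subseteq\{1,\dots,r\}$, let $E(t,G)$ consist of $t$, the indices where $a_{tg}=1$ for $g\in G$, and the indices where $a_{tg}=-1$ for $g\notin G$. Thus $\mathbf1_{E(t,G)}=\mathbf1_{E(t,\varnothing)}+\sum_{g\in G}a_{tg}$. Let $\mathcal X$ be the family of these sets, and define
\[
\gamma(E(t,G))=\sum_{g\in G}\zeta_{tg},\qquad\nu=\sum_tm_t\Bigl(\mathbf1_{E(t,\varnothing)}+\frac12\sum_ga_{tg}\Bigr).
\]

\step{2}{A vertex for each choice of digits.} Choose integers $j_{g,l}$ with $|j_{g,l}|\leq(k-1)/2$, for $1\leq g\leq r$ and $1\leq l\leq c$. There are $k^{cr}$ choices. Put
\[
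z_{g,0}=0,\qquad z_{g,l}=j_{g,l}k^{l-1}+(-1)^{j_{g,l}}z_{g,l-1}.
\]
By induction, $|z_{g,l}|\leq(k^l-1)/2$. Define $h$ on block $g$ by
\[
u_{g,l}^\top h=\frac{z_{g,l}}{\sigma_g},\qquad(h_{3g-2},h_{3g-1},h_{3g})=\frac{z_{g,c}}{\sigma_g}(-2,1,1).
\]
Then $a_{tg}^\top h=\zeta_{tg}$ for $t\in\{\ast,\ast\ast\}$. For $t=(l,j)$,
\[
\sigma_g(a_{tg}^\top h-\zeta_{tg})=(j_{g,l}-j)k^{l-1}+\bigl((-1)^{j_{g,l}}-(-1)^j\bigr)z_{g,l-1},
\]
which has the sign of $j_{g,l}-j$ because $2|z_{g,l-1}|<k^{l-1}$.

Choose each $h_t$ so that $\max_G[h_{E(t,G)}-\gamma(E(t,G))]=0$. Then $h$ satisfies all constraints. The set $E(t,G)$ is tight exactly when $G$ contains every $g$ with $a_{tg}^\top h>\zeta_{tg}$ and no $g$ with $a_{tg}^\top h<\zeta_{tg}$. In block $g$, differences of tight indicators include the $c+2$ independent vectors $a_{tg}$ for $t=\ast$, $t=\ast\ast$, and $t=(l,j_{g,l})$. Each tag also lies in a tight set containing no other tag. So the tight indicators span $\mathbb R^M$, and $h$ is a vertex. Different digits give different tight sets and hence different vertices.

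\step{3}{Positive weights.} For $t=(l,j)$, let $s_{tg}=\frac12$ if $j<j_{g,l}$, let $s_{tg}=-\frac12$ if $j>j_{g,l}$, and let $s_{tg}=(-1)^jz_{g,l-1}/k^{l-1}$ if $j=j_{g,l}$. Let $s_{\ast g}=2z_{g,c}/(3k^c)$ and $s_{\ast\ast g}=z_{g,c}/k^c$. Note that $|s_{tg}|<\frac12$ whenever $a_{tg}^\top h=\zeta_{tg}$. Spread the mass $m_t$ over the sets $E(t,G)$ by including each $g$ in $G$ independently with probability $\frac12+s_{tg}$. The resulting weights $x_E$ are positive exactly on the tight sets, and
\[
\sum_Ex_E\mathbf1_E=\nu+\sum_g\sum_tm_ts_{tg}a_{tg}.
\]

Fix $g$ and $l$. The number of digits below $j_{g,l}$ minus the number above it is $2j_{g,l}$. These two numbers have the same parity, so $(-1)^j$ has the same sum over both ranges. The tags $(l,j)$ therefore contribute $z_{g,l}u_{g,l}-z_{g,l-1}u_{g,l-1}$ to the inner sum. Over $l$, these terms telescope to $z_{g,c}\mathbf1_{\{3g\}}$. After adding the tags $\ast$ and $\ast\ast$, the inner sum is supported on the $g$th triple, where it equals
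\[
z_{g,c}\bigl[(0,0,1)+4(1,1,1)+6(0,1,-1)\bigr]=z_{g,c}(4,10,-1).
\]
Since $h$ sums to zero on each triple, $\Gamma h$ equals $z_{g,c}(-4,-10,1)$ there. Hence $\sum_Ex_E\mathbf1_E=\nu-\Gamma h$, and this vector is interior to the cone generated by the tight indicators.

\step{4}{Regularity.} Perturb $\nu$ so that each of the $k^{cr}$ vectors $\nu-\Gamma h$ stays interior to its cone and avoids every proper subspace spanned by indicators. Each $h$ is then the unique maximizer of $(\nu-\Gamma h)^\top h'$ subject to $h'_E\leq\gamma(E)$, $E\in\mathcal X$.

Now let $\gamma'\to\gamma$ through values for which no $|M|+1$ constraint hyperplanes meet. With $\gamma'$ in place of $\gamma$, this linear program has an optimal vertex $h'$. Its tight indicators form a basis in which $\nu-\Gamma h$ has nonnegative, and hence positive, coordinates. There are finitely many bases, so $h'$ stays bounded. Each of its limit points is optimal for $\gamma$, so $h'\to h$. For $\gamma'$ close to $\gamma$, the vectors $h'$ are therefore distinct, and $\nu-\Gamma h'$ also has positive coordinates. They are regular solutions of the perturbed system.
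\end{proof}

\subsection{Proof of Lemma \ref{realize}}\label{app-realize}

\begin{proof}
\step{1}{The characteristic function.} Add a \textit{leader} $0$ to $M$, and let $A=M+0$. Call the members of $A$ outside the core \textit{outer} players. Let $N=A\cup Z$, where $Z$ consists of $d$ new players. Give weight $\omega_i=1$ to members of $A$ and weights $1,2,\dots,2^{d-1}$ to members of $Z$. Each $X\subseteq A$ has a unique extension $\widehat X$ with $\widehat X\cap A=X$ and $\omega_{\widehat X}=\omega_Z$. For $X\subseteq A$, define
\[
R(X)=\begin{cases}
i&\text{if }X=\{1,\dots,i\},\ 0\leq i\leq3r,\\
3r+1&\text{if }A\setminus X\in\mathcal X\cup\{\varnothing\},\\
3r+2&\text{otherwise.}
\end{cases}
\]
Let $\epsilon>0$ be small. Set $(\bar y_i,b_i)=(\epsilon^{-1},2000^{r+1})$ for outer players and $(\bar y_i,b_i)=(\epsilon^3,\epsilon^{-2})$ for $i\in Z$. Extend $\gamma$ and $\nu$ by zero. For $C\neq\varnothing$, let
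\begin{equation}\label{chi}
\chi(C)=1+\bar y_C-\epsilon^4\bigl[R(C\cap A)+(3r+3)(\omega_C-\omega_Z)^2\bigr]-\epsilon^5\gamma(A\setminus C).
\end{equation}
The right-hand side is positive for all $C\subseteq N$. Its first differences are at least $\epsilon^3-O(\epsilon^4)$. Its second differences are at most $\epsilon^4[2(3r+2)-2(3r+3)]+O(\epsilon^5)<0$. Lowering its value at $\varnothing$ to zero preserves both signs. So $\chi$ is strictly increasing and strictly submodular.

\step{2}{Recognition and discounting.} Let $C_i=Z$ for $i\in Z$, let $C_i=\widehat{\{1,\dots,i\}}$ for core $i$, and let $C_i=\widehat A$ for outer $i$. Define
\[
\bar S_i=1-\epsilon^4R(C_i\cap A),\qquad\pi_i=\frac{b_i\bar y_i}{\bar S_i},\qquad W_i=\sum_{j:\,i\notin C_j}\pi_j,
\]
and set $p_i=\pi_i/\pi_N$ and $\iota_i=(b_i-W_i-\epsilon^5\nu_i)/\pi_N$. We check that $\iota_i>0$ for small $\epsilon$. As $\epsilon\to0$, we have $\pi_Z\to0$. For core $i$, $W_i$ therefore tends to the right-hand side of \eqref{growth}. For outer $i$, it tends to $\sum_{j=1}^{3r}b_j\bar y_j<2000^{r+1}$. For $i\in Z$, we have $W_i\leq\pi_N=O(\epsilon^{-1})$, while $b_i=\epsilon^{-2}$.

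\step{3}{Equilibria.} Write $y=\bar y+\epsilon^5h$ with $h\in\mathbb R^N$ bounded. For small $\epsilon$, passing is suboptimal, and every optimal coalition for $i$ minimizes the bracket in \eqref{chi} over $\mathcal W^i$. So $C_i$ is the unique optimal coalition for players in the core or in $Z$. An outer player's optimal coalitions have the form $\widehat{A\setminus E}$ with $E\in\mathcal X\cup\{\varnothing\}$.

Fix a regular solution $h^*$, and let $\mathcal B$ be its family of tight sets. Let the leader propose $\widehat{A\setminus E}$ with probability $\epsilon^5x_E/\pi_0$ for $E\in\mathcal B$, and $\widehat A$ otherwise. Let every other player $i$ propose $C_i$. Then
\begin{equation}\label{excl}
\pi_N(\iota_i+e_i)=b_i+\epsilon^5\Delta_i,\qquad\text{where}\quad\Delta=\sum_{E\in\mathcal B}x_E\bigl(\mathbf1_{\widehat A}-\mathbf1_{\widehat{A\setminus E}}\bigr)-\nu.
\end{equation}
If $C_i$ is optimal, then $S_i(y)=\bar S_i-\epsilon^5h_{C_i}$. The payoff equations \eqref{payoff} and the leader's indifference conditions become
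\begin{equation}\label{square}
h_i+\frac{\bar y_i}{\bar S_i}h_{C_i}+\frac{\bar y_i+\epsilon^5h_i}{b_i}\Delta_i=0\quad(i\in N),\qquad h_{\widehat A}-h_{\widehat{A\setminus E}}=\gamma(E)\quad(E\in\mathcal B).
\end{equation}
Multiply the outer players' equations by $\epsilon$. The result is a square system in $(h,x)$ that is smooth at $\epsilon=0$.

At $\epsilon=0$, the equations for $Z$ give $h_i=0$ on $Z$. Since $\Delta_0=0$, the leader's equation gives $h_A=0$. The other equations then reduce to
\[
\sum_{E\in\mathcal B}x_E\mathbf1_E=\nu-\Gamma h\quad\text{on }M,\qquad h_E=\gamma(E)\quad(E\in\mathcal B).
\]
This affine system has a unique solution, in which $h=h^*$ on $M$ and every $x_E$ is positive. By the implicit function theorem, \eqref{square} has a nearby solution with nonsingular Jacobian for all small $\epsilon>0$. For $E\in\mathcal X\setminus\mathcal B$, the gain from proposing $\widehat{A\setminus E}$ instead of $\widehat A$ is $\epsilon^5(h^*_E-\gamma(E)+o(1))<0$. All prescribed proposals are thus optimal, and $y\in\mathcal E(\theta)$. One small $\epsilon$ works for all $J$ regular solutions and gives $J$ distinct vectors.

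\step{4}{Isolation and openness.} Fix this $\epsilon$, and let $y'\in\mathcal E(\theta)$ be close to one of the vectors $y$. Only coalitions in the menus at $y$ are proposed at $y'$. Let $\epsilon^5x'_E/\pi_N$ be the total probability that $\widehat{A\setminus E}$ is proposed, for $E\in\mathcal B$. Then \eqref{excl} holds with $x'$. Exclusion probabilities are continuous and the vectors $\mathbf1_E$ are independent, so $x'$ is close to $x$.

Each $\widehat{A\setminus E}$ is therefore still proposed by some outer player, and so is at least as good as $\widehat A$. The leader belongs to all these coalitions and still proposes $\widehat A$ with positive probability. Hence they are all tied, and $(y',x')$ solves \eqref{square}. Nonsingularity gives $y'=y$.

Finally, the payoff and indifference equations are smooth in the primitives, and all the inequalities we used are strict. By the implicit function theorem, the conclusions persist on a neighborhood of $\theta$.
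\end{proof}

\subsection{Proof of Proposition \ref{cabinet}}\label{app-cabinet}

Consider a directed network with arc costs and capacities. A potential $\phi$ on the nodes is \textit{complementary} to a feasible flow if, on every arc, $\phi(\text{head})-\phi(\text{tail})$ is at most the cost when the arc is unsaturated and at least the cost when it carries flow. By linear programming duality, such a flow has minimum cost for its value, and $\phi$ is complementary to every minimum-cost flow of that value.

We use the two counting networks of \citet{ds}, indexed by a sign $\pm$. Each has nodes $s_l,t_l$ for $0\leq l\leq r$, with source $s_r$ and sink $t_r$. The arc $(s_0,t_0)$ has capacity $1$ and cost $0$. For each $l\geq1$, there are four arcs of capacity $2^{l-1}$. The \textit{straight} arcs $(s_l,s_{l-1})$ and $(t_{l-1},t_l)$ cost $\mp w_l/2$. The \textit{cross} arcs $(s_l,t_{l-1})$ and $(s_{l-1},t_l)$ cost $(2^l-1\pm w_l)/2$. Write $\ell_h^\pm=h\pm\alpha_h$.

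A path may use an arc backward, at the negative of its cost, and we identify it with its signed incidence vector. The paths in part (i) below are those of \citet[Lemma~1]{ds}. We give a proof because we also need the potentials.

\begin{lem}\label{counter}
Fix either network and omit the sign.
\begin{enumerate}[(i)]
\item There are source--sink paths $Q_0,\dots,Q_{2^r-1}$, each visiting every node once, such that the flows $f^h=Q_0+\dots+Q_{h-1}$, $0\leq h\leq2^r$, are feasible. Let $\phi^h(v)$ be the cost of $Q_h$ from the source to $v$. Then $\phi^h$ is complementary to $f^h$ and $f^{h+1}$, $|\phi^h|\leq2^{r+1}$, and $\phi^h(s_l)+\phi^h(t_l)=\ell_h$ for all $l$.
\item Let $\phi$ be complementary to a feasible flow of value $\xi$, with $\phi(s_r)=0$ and $\phi(t_r)=\psi$. If $\xi=2^r$, then $\psi\geq\ell_{2^r-1}$. Otherwise, $|\phi(s_l)+\phi(t_l)-\psi|\leq\ell_{\lfloor\xi\rfloor}-\psi$ for all $l$.
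\end{enumerate}
\end{lem}

\begin{proof}
For (i), use induction on $r$, starting from the single arc at $r=0$. Let $g$ and $g'$ be the straight and cross costs at level $r$, so that $g+g'=2^{r-1}-\frac12$. Call the network on the lower levels \textit{inner}.

For $h<2^{r-1}$, let $Q_h$ consist of the two straight arcs and the $h$th inner path. Its cost is $\ell_h$. The cross arcs are empty in $f^h$ and $f^{h+1}$. The potential rises along each of them by $\ell_h-g$, which is at most $g'$ because $|\alpha_h|\leq\frac1{12}$.

For $h\geq2^{r-1}$, let $Q_h$ consist of the two cross arcs and the reverse of the inner path with index $h'=2^r-1-h$. The digits of $h'$ complement those of $h$, so the cost is again $\ell_h$. In $f^h$ and $f^{h+1}$, the inner flows are those with indices $h'+1$ and $h'$, and the straight arcs are saturated. The potential rises along each straight arc by $\ell_h-g'\geq g$.

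In both cases the flows are feasible, and the restriction of $\phi^h$ is the corresponding inner potential plus a constant. This gives complementarity. The first and last arcs of $Q_h$ have equal costs, so $\phi^h(s_{r-1})+\phi^h(t_{r-1})=\ell_h$, and induction extends this to all levels. The absolute costs along $Q_h$ add up to at most $\sum_{l=1}^r2^l<2^{r+1}$.

For (ii), note that $0\leq\xi\leq2^r$. Suppose that $\xi<2^r$, and let $h=\lfloor\xi\rfloor$. By (i), $f^h+(\xi-h)Q_h$ has minimum cost, so $\phi$ is complementary to it. In this flow, the forward arcs of $Q_h$ are unsaturated and its backward arcs carry flow. Hence $\phi-\phi^h$ weakly decreases along $Q_h$, from $0$ to $\psi-\ell_h$. So $\phi(s_l)+\phi(t_l)$ lies between $2\psi-\ell_h$ and $\ell_h$, as claimed. If $\xi=2^r$, take $h=2^r-1$ and the flow $f^{h+1}$. Now $\phi-\phi^h$ weakly increases along $Q_h$, which gives $\psi\geq\ell_h$.
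\end{proof}

\begin{proof}[Proof of Proposition \ref{cabinet}]
The game depends on a small number $\eta>0$. Call $n$ plus the encoding length of $(w,\tau,\varepsilon)$ the \textit{size}. The factors hidden in $O(\cdot)$ below are independent of $\eta$ and are at most exponential in a fixed polynomial of the size. All smallness requirements on $\eta$ are of the same order. We can therefore take $\eta=2^{-\Lambda}$, with $\Lambda$ a fixed polynomial of the size, and the construction runs in polynomial time.

\step{1}{The game.} Join the two networks by identifying their sources, now called $b$, and their sinks, now called $z$. Let $K$ be the set of the $4r+1$ nodes other than $b$. Let $U_k\geq1$ be the total capacity of the arcs entering $k\in K$. No arc enters $b$.

The \textit{incumbents} are $I=B\cup K$, where $B$ consists of $L=n-12r-4\geq8r+4$ copies of the node $b$. The \textit{challengers} form a set $J$, consisting of the $8r+2$ arcs and a player $0$. The quota is $q=|I|=L+4r+1$.

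Let $P=2^{r+3}$, and define $c_{jk}\in[0,P]$ for $j\in J$ and $k\in I$ as follows. For an arc $j$, let $c_{jk}$ be $1$ if $k$ is its head, and $1$ plus its cost if $k$ is its tail or a copy of its tail. Let $c_{0z}=0$, and $c_{0k}=2^r-\frac32$ for $k\in B$. All remaining entries equal $P$.

There is one position for each incumbent. Incumbent $k$ contributes $1+1/q$ in her own position and zero elsewhere. Challenger $j$ contributes $1+1/q-\eta c_{jk}$ in position $k$. Participation costs are $0$ for incumbents, $\frac32$ for arcs, and $\kappa_0=2+\eta L\tau/(q+1)$. A feasible coalition has enough challengers to fill the positions of its missing incumbents. Therefore
\begin{equation}\label{chibound}
q+1-\kappa_C-O(\eta)\leq\chi(C)\leq q+1-\kappa_C.
\end{equation}
Since $\kappa_J=12r+5+O(\eta)$ and $q+1\geq12r+6$, surplus is positive. Moreover,
\[
\chi(I)=q+1,\qquad\chi(I+j)=q+1-\kappa_j,\qquad\chi(I+j-k)=q+1-\kappa_j-\eta c_{jk}.
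\]

Let $\lambda=\varepsilon/4$. Set $p_k=\iota_k=2\lambda(q-1)/L^2$ for $k\in B$. Set $p_k=11\lambda\eta U_k$ and $\iota_k=10\lambda\eta U_k$ for $k\in K$. An arc is recognized with probability $\lambda\eta$ times its capacity. Player $0$ has the remaining probability, $p_0\geq1-3\lambda-O(\eta)$. All challengers have $\iota_j=1$.

\step{2}{Optimal coalitions.} Given $y\geq0$, let
\[
S=q+1-y_I,\qquad G_{jk}=S+y_k-\kappa_j-\eta c_{jk},\qquad G_j=\max_{k\in I}G_{jk}.
\]
Some incumbent has $y_k\geq(q+1-S)/q$, so
\begin{equation}\label{gain}
G_j\geq2-\kappa_j+(1-1/q)(S-1)-\eta P.
\end{equation}
Suppose that
\begin{equation}\label{range}
\eta P<\max_{k\in I}y_k\leq1.2.
\end{equation}
By \eqref{chibound}, a proposer gains by dropping any challenger other than herself, and adding a missing incumbent if the quota requires it. A challenger also prefers replacing the most expensive incumbent to proposing $I+j$. So an incumbent's only best non-empty coalition is $I$, with surplus $S$. Those of challenger $j$ are the coalitions $I+j-k$ with $G_{jk}=G_j$, with surplus $G_j-y_j$.

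\step{3}{Configurations.} A \textit{configuration} is a pair $y\in\mathbb R^I$, $x\in\mathbb R_+^{J\times I}$ with the following properties, where $X_k=\sum_jx_{jk}$:
\begin{enumerate}[(C1)]
\item each arc's row of $x$ sums to its capacity, and row $0$ has sum $\xi\leq\bar\xi=p_0/(\lambda\eta)$;
\item $x_{jk}>0$ only if $G_{jk}=G_j$;
\item $(\iota_k+\lambda\eta X_k)y_k=p_kS$ for all $k\in I$.
\end{enumerate}
Here $\lambda\eta x_{jk}$ represents the probability that $j$ is recognized and replaces $k$. Condition (C3) and the definition of $S$ determine $y$ and $S$ as positive continuous functions of $x$. By Kakutani's theorem, there is a configuration with $\xi=\bar\xi$. We can rewrite (C3) as
\begin{equation}\label{columns}
X_k=U_k\Bigl(\frac{11S}{y_k}-10\Bigr)\quad(k\in K),\qquad X_k=\frac{2(q-1)}{L^2\eta}\Bigl(\frac S{y_k}-1\Bigr)\quad(k\in B).
\end{equation}

In a configuration, members of $B$ have payoffs at most $S$. If one of them were cheaper than another, she would have $X_k=0$ and hence $y_k=S$, which is impossible. So they share a payoff $y_b\leq S$.

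Next, incumbents' payoffs differ by at most $\eta P$. Suppose instead that $y_k<\max_{k'}y_{k'}-\eta P$. Then $X_k=0$, so $y_k\geq S$. Every $k'$ with $X_{k'}>0$ has $y_{k'}>y_k\geq S$, so it belongs to $K$ and has $X_{k'}<U_{k'}$. The entries of $x$ then add up to less than $\sum_{k'\in K}U_{k'}$, the total capacity, contradicting (C1).

It follows that $q+1=S+y_I\leq(q+1)S+q\eta P$, so $S\geq1-\eta P$. By \eqref{gain}, $G_j>0$ for every arc. Also $y_k\leq1+1/q+\eta P$ for all $k\in I$, and $y_k\geq p_kS/2$ for $k\in B$, so \eqref{range} holds. Finally, if $G_0\leq0$, then \eqref{gain} gives $S\leq1+O(\eta)$. Using \eqref{columns}, we obtain
\begin{equation}\label{near}
G_0\leq0\quad\Longrightarrow\quad S=1+O(\eta),\quad y_k=1+O(\eta)\ \ (k\in I),\quad\xi=O(1).
\end{equation}

\step{4}{From configurations to equilibria, and part (i).} Take a configuration with $G_0=0$, or with $G_0>0$ and $\xi=\bar\xi$. Let $d=p_0-\lambda\eta\xi$, and set
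\begin{equation}\label{challenger}
y_j=\frac{p_jG_j}{2-d},\qquad j\in J.
\end{equation}
Let incumbents propose $I$, and let challengers follow $x$, with player $0$ passing otherwise. These choices are optimal by Step~2. Equation \eqref{payoff} is (C3) for an incumbent. For a challenger with $G_j>0$, it reads $(2-d-p_j)y_j=p_j(G_j-y_j)$, which is \eqref{challenger}. If $G_0=0$, both sides vanish for player $0$. So we have an equilibrium with delay probability $d$.

By \eqref{near}, a configuration with $\xi=\bar\xi$ has $G_0>0$. All payoffs in the resulting equilibrium are positive, which proves (i).

\step{5}{From equilibria to configurations.} We show that an equilibrium with some $S_i(y)=0$ gives a configuration with $G_0\leq0$. Let $\Sigma$ be the sum of the $q$ smallest entries of $y+\kappa$. Since $y_i=0$, player $i$ belongs to a $q$-player coalition on which $y+\kappa$ sums to at most $\max\{\Sigma,\kappa_i+(1-1/q)\Sigma\}$. By \eqref{chibound} and $S_i(y)=0$, this sum is at least $q+1-O(\eta)$. Hence $\Sigma\geq q-O(\eta)$.

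By \eqref{chibound} again, $S$ and all proposer surpluses are at most $1+O(\eta)$. Every incumbent has $y_k\leq(p_k/\iota_k)S_k(y)\leq1.1S_k(y)$, and $y_I\geq q-O(\eta)$. So \eqref{range} holds, and Step~2 gives $S_k(y)=S>0$ for all $k\in I$. Now $q+1\leq(1+1.1q)S$, so $S>0.9$, and \eqref{gain} gives $G_j>0$ for all arcs. An arc with $S_j(y)=0$ would have $y_j=0$ and thus $S_j(y)\geq G_j>0$, a contradiction. So $i=0$, $G_0\leq0$, and nobody else passes. The proposal probabilities satisfy (C1)--(C3).

\step{6}{Linearization.} Write $y_k=1-\eta u_k$, so that $S=1+\eta u_I$ and $G_{0z}=\eta[u_I-u_z-L\tau/(q+1)]$. Consider the following conditions on $u\in\mathbb R^I$ and $x\geq0$:
\begin{enumerate}[(L1)]
\item each arc's row sums to its capacity, and $u$ has a common value $u_b$ on $B$;
\item $x_{jk}>0$ only if $k$ minimizes $u_k+c_{jk}$;
\item $X_k=U_k$ for $k\in K$, and $X_k=2(q-1)(u_I+u_b)/L^2$ for $k\in B$;
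\item $(q+1)(u_I-u_z)\leq L\tau$.
\end{enumerate}
By \eqref{columns} and \eqref{near}, a configuration with $G_0\leq0$ satisfies (L3) up to $O(\eta)$ and the other conditions exactly. Once we fix the entries of $x$ that may be positive, (L1)--(L4) form a linear system of polynomial encoding length that does not involve $\eta$. If it is infeasible, it has a Farkas certificate of polynomial encoding length \citep[Chapter~10]{schrijver}, which also excludes solutions with error $O(\eta)$. Thus, by Step~5, if Assumption ND fails, then (L1)--(L4) have an exact solution.

We record an identity that holds under (L1) and (L3). Let $\phi_k=u_k-u_b$ and $\psi=\phi_z$. Let $V$ be the sum of $\phi(s_l)+\phi(t_l)-\psi$ over $0\leq l<r$ in both networks, so that $\phi_K=(2r+1)\psi+V$. Comparing row and column totals shows that row $0$ has sum $\xi=2(q-1)(u_I+u_b)/L$. Since $u_I=qu_b+\phi_K$,
\[
(q+1)(u_I-u_b)=(q-1)(u_I+u_b)+2\phi_K=L\xi/2+2\phi_K.
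\]
Subtracting $(q+1)\psi$ and using $q+1=L+4r+2$ gives
\begin{equation}\label{identity}
\frac{q+1}L(u_I-u_z)=\frac\xi2-\psi+\frac{2V}L.
\end{equation}

\step{7}{Part (iii).} Suppose that $|\alpha_h|>2\tau$ for all $h$ and that $(u,x)$ solves (L1)--(L4). We first show that $x_{jk}=0$ whenever $c_{jk}=P$. Let the \textit{home} $o(j)$ of an arc be its head, and let $o(0)=b$. Merge $B$ into the node $b$, and send $x_{jk}$ units from $o(j)$ to $k$. By (L1) and (L3), this is a circulation. So each positive entry lies on a simple cycle of positive entries, possibly a loop. Summing the inequalities $u_k+c_{jk}\leq u_{o(j)}+c_{j,o(j)}$ around the cycle shows that its entries $c_{jk}$ add up to at most $4r+1+2^r<P$.

Each arc therefore divides its capacity between its head and its tail. Let its flow be the part placed on its tail. By (L3), flow is conserved at all nodes other than $b$ and $z$, and the flow values $\xi^+,\xi^-$ in the two networks satisfy $\xi^++\xi^-=x_{0z}\leq\xi$. By (L2), $\phi$ is complementary to both flows. If one value were $2^r$, Lemma~\ref{counter}(ii) would give $\psi>2^r-\frac32$, and (L2) would force $x_{0z}=0$. So both values are below $2^r$.

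Let $h^\pm=\lfloor\xi^\pm\rfloor$, let $\gamma^\pm=\ell^\pm_{h^\pm}-\psi$, and let $\gamma=\gamma^++\gamma^-$. Lemma~\ref{counter}(ii) gives $\gamma^\pm\geq0$ and $|V|\leq r\gamma$. Since $L\geq8r$, condition (L4) and \eqref{identity} imply
\[
\tau\geq\frac{h^++h^-}2-\psi-\frac\gamma4=\frac\gamma4-\frac{\alpha_{h^+}-\alpha_{h^-}}2.
\]
Also $\gamma\geq|\gamma^+-\gamma^-|=|h^+-h^-+\alpha_{h^+}+\alpha_{h^-}|$. If $h^+=h^-$, we obtain $\tau\geq|\alpha_{h^+}|/2$. If $h^+\neq h^-$, then $\gamma\geq\frac56$ and $\tau\geq\frac5{24}-\frac1{12}=\frac18$. Both conclusions contradict the hypotheses. By Step~6, Assumption ND holds.

\step{8}{Existence in part (ii).} Let $h\leq2^r-2$ and $\alpha_h=0$. In each network, take the potential $\phi^h$ and the flow $f^h+\tau Q_h$. The two potentials agree at $z$, with $\psi=h$, and $V=0$. Let each arc place its flow on its tail, divided equally over $B$ if the tail is $b$, and the rest of its capacity on its head. Let player $0$ place $\xi=2h+2\tau$ on $z$. Choose $u_b$ so that $u=u_b+\phi$ satisfies $\xi=2(q-1)(u_I+u_b)/L$.

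Then (L1) and (L3) hold. Condition (L2) follows from complementarity, the bound $|\phi^h|\leq2^{r+1}$, and $h<2^r-\frac32$. By \eqref{identity}, (L4) holds with equality. At $y_k=1-\eta u_k$, we therefore have (C2) and $G_0=0$.

The positive entries of $x$ are at least $\tau/L$. They form a connected bipartite graph on $J\cup I$, because every arc of $Q_h$ has positive entries at both ends and these paths visit all nodes. Any small change in the row and column sums that keeps their totals equal can thus be realized by adjusting entries along a spanning tree, without changing the support. The column sums required by \eqref{columns} differ from those in (L3) by $O(\eta)$. Adjust $x$ to meet them, letting $\xi$ absorb the change in the total. This gives a configuration with $G_0=0$. By Step~4, it extends to an equilibrium with delay probability $p_0-O(\eta)\geq1-\varepsilon$. Since $y_b-y_z=\eta h$, different values of $h$ give different vectors.

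\step{9}{Isolation in part (ii).} The argument resembles Step~2 in the proof of \citet[Lemma~6]{evd}. Let $y'$ be an equilibrium payoff vector close to the vector $y$ from Step~8. Its menus are contained in those at $y$. So it gives a configuration $(y',x')$ in which $x'$ is supported on row maxima of $(G_{jk})$ at both $y$ and $y'$. By \eqref{columns}, the row and column sums of $x'$ are close to those of $x$. In particular, player $0$ still both passes and proposes, so $G_0=0$ at $y'$.

Adjust $x$, keeping its support, to a matrix $x''$ with the row and column sums of $x'$. The sum $\sum_{j,k}(x'_{jk}-x''_{jk})G_{jk}$ then takes the same value at $y$ and $y'$. It is zero at $y$, where both matrices are supported on row maxima. Hence $x''$ is also supported on row maxima at $y'$. Its support is connected, so $y'_k-y_k$ is a constant $\beta$ on $I$. The entry $G_{0z}$ changes by $-(q-1)\beta$ and is zero at both vectors, so $\beta=0$. Then \eqref{columns} gives the same delay probability at $y$ and $y'$, and \eqref{challenger} gives $y'=y$.
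\end{proof}

\end{appendices}

\end{document}
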